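# Sparse Additive Off-Policy Evaluation with Short Trajectories: The Discount Factor Sets the Effective Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study discounted off-policy evaluation from $n$ trajectories of fixed length $T$, when the Q-function is a sum of $\nu$-smooth functions of $d_0$ out of $d$ state variables. The initial states and the actions are well covered, and the transition kernel is unrestricted.

We show that additivity does not reduce this problem to one dimension. Up to a factor smaller than $\sqrt{\log n}$, the minimax uniform error is
$$n^{-\nu/(2\nu+k_2)}+(\log d/n)^{\nu/(2\nu+k_1)},\qquad k_1=\lfloor d_0\gamma^T\rfloor+1,$$
where $\gamma$ is the discount factor. For $d\ge 2d_0$, we have $k_2=\lfloor 2d_0\gamma^T\rfloor+1$ if the target policy ignores the state, and $k_2=\lfloor 4d_0\gamma^T/(1+\gamma^T)\rfloor+1$ if it switches deterministically between two actions. The effective dimension can therefore be twice the number of relevant variables.

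We also show that the second term is the signal strength required for feature screening in very high dimensions.

*Key words and phrases:* Additive models, Feature screening, Minimax lower bound, Off-policy evaluation.

## 1. INTRODUCTION

Off-policy evaluation (OPE) asks how well a target policy would perform, given data recorded under a behavior policy (Sutton and Barto, 2018). In many applications the data consist of numerous individuals, each described by many variables and followed for a few decision points, while the quantity of interest is a long-run reward. A model for the Q-function must then cope with the dimension of the state and also extrapolate beyond the observed trajectories.

In regression, an additive model can be estimated at the univariate rate (Stone, 1985), and an unknown sparse support adds a term of order $d_0\log d/n$ to the squared error (Raskutti et al., 2012). Similar guarantees are available for OPE under conditions on the dynamics. Shi et al. (2022) studied sieve estimators, Duan et al. (2021) studied kernel methods, and Hao et al. (2021) studied sparse linear Markov decision processes (MDPs). Chen and Qi (2022) proved that a smooth Q-function has the same minimax rate as a regression function when the visitation and transition densities are suitably bounded. Most recently, Zhao et al. (2026) introduced the sparse additive model for the Q-function. Under a restricted eigenvalue condition on a Bellman matrix, they obtained error bounds that depend on $d$ through $\log d$ and on the sample size through $nT$. The exponent of $nT$ involves neither $d_0$ nor $\gamma$.

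A second line of work shows that a correct model and good coverage need not make OPE easy. Wang et al. (2021), Amortila et al. (2020) and Zanette (2021) proved this for linear models, and Foster et al. (2022) and Jia et al. (2024) proved it for general function classes. These lower bounds use features or function classes designed for the purpose. They do not give the rate for a prescribed smoothness class with a uniformly distributed initial state.

In this work, we determine how much of the guarantee of Zhao et al. (2026) survives when their conditions on the dynamics are replaced by ordinary coverage. We prove a minimax lower bound and construct an estimator that attains it up to a power of $\log n$. The rate is that of nonparametric regression in $k_2$ dimensions, where $k_2$ is a step function of $\gamma^T$ that takes every value from $1$ to $2d_0$. Thus the trajectory length changes the exponent, and so does the addition of only $d_0$ irrelevant variables. The factor $\log d$ enters with an effective dimension $k_1\le k_2$ of its own. To our knowledge, these exponents have not appeared before.

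Several ingredients come from earlier work. Zanette (2021) used transitions to cancel a perturbation of the Q-function outside a small spherical cap in feature space. We apply this idea over $T$ steps to sums of univariate bumps. Our estimator checks the Bellman equation against test functions, as in Zanette and Wainwright (2022). Its sequential balancing weights, and the telescoping argument that accompanies them, follow Li and Jiang (2026); see also Viviano and Bradic (2021). The iterative form of our screening step follows Wang et al. (2017) and Ma et al. (2023).

Section 2 describes the model and Section 3 the estimator. Section 4 states the bounds, and Section 5 evaluates the exponents in an example. The appendices contain all proofs.

## 2. PRELIMINARIES

### 2.1 Off-policy Evaluation with Short Trajectories

We observe $n$ independent trajectories $\{(X_{i,t},A_{i,t},R_{i,t},X_{i,t+1}):0\le t<T\}$, with states in $[0,1]^d$, actions in $\{0,1\}$ and rewards in $[-1,1]$. The initial state has density $\mu_0$, and $A_{i,t}$ is drawn from the behavior policy $b(\cdot\mid X_{i,t})$. Given the past, the law of $(R_{i,t},X_{i,t+1})$ is a fixed function of $(X_{i,t},A_{i,t})$. Let $r(x,a)$ denote the mean reward.

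The stationary target policy $\pi$ and the discount factor $\gamma\in(0,1)$ are known. For a bounded function $f(x,a)$, write
$$f(x,\pi)=\sum_a\pi(a\mid x)f(x,a),\qquad (\mathcal P^\pi f)(x,a)=\mathbb E\{f(X_{i,1},\pi)\mid X_{i,0}=x,A_{i,0}=a\}.$$
The Q-function is the unique bounded solution of $Q^\pi=r+\gamma\mathcal P^\pi Q^\pi$. The value function is $V^\pi(x)=Q^\pi(x,\pi)$.

### 2.2 Q-function Modeling and Coverage

Fix $\nu\ge1$, $c_H>0$ and $1\le d_0\le d$, and put $m=\lceil\nu\rceil-1$. Let $\mathcal H$ consist of the $c_H$-Lipschitz functions $q$ on $[0,1]$ that integrate to zero and satisfy
$$|q^{(m)}(z)-q^{(m)}(z')|\le c_H|z-z'|^{\nu-m}.$$
For $K\subseteq[d]=\{1,\dots,d\}$, let $\mathcal F(K)$ consist of the functions
$$f(x,a)=\alpha_a+\sum_{j\in S}q_{j,a}(x_j),\qquad S\subseteq K,\quad |S|\le d_0,\quad q_{j,a}\in\mathcal H,\quad |\alpha_a|\le\frac1{1-\gamma}.$$

**Assumption 1 (Sparse additive Q-function).** $Q^\pi\in\mathcal F([d])$.

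**Assumption 2 (Coverage).** For a constant $c_0\in(0,1/2]$, we have $c_0\le\mu_0(x)\le 1/c_0$ and $b(a\mid x)\ge c_0$ for all $x$ and $a$.

Assumption 1 is the model of Zhao et al. (2026), who take $\nu\ge3$. Assumption 2 keeps their condition on the initial density and adds overlap. The functions $\mu_0$ and $b$ are unknown and need not be smooth. The minimax risk is
$$\mathcal R=\inf_{\widehat V}\sup\ \mathbb E\|\widehat V-V^\pi\|_\infty,$$
where the supremum is over all models satisfying both assumptions.

### 2.3 Notation

We write $\theta=\gamma^T$, $s=\min(2d_0,d)$ and $\omega=\sup_{x,x'}|\pi(1\mid x)-\pi(1\mid x')|$. Define
$$\kappa_\omega=\frac{(1+\omega)\theta}{1+\omega\theta},\qquad k_1=\lfloor d_0\theta\rfloor+1,\qquad k_2=\lfloor s\kappa_\omega\rfloor+1. \tag{1}$$
Since $\theta\le\kappa_\omega<1$, we have $k_1\le d_0$ and $k_1\le k_2\le s$.

From now on $q_{j,a}$ denotes a component of $Q^\pi$, with $q_{j,a}=0$ for inactive $j$. The function $Q_K$ is obtained from $Q^\pi$ by deleting the components with $j\notin K$, and $\rho_K=\|Q^\pi-Q_K\|_\infty$. The oscillation of a function is its supremum minus its infimum.

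Unless stated otherwise, constants, including those in $\lesssim$, may depend on $\nu,c_H,c_0,\gamma,T,d_0,\omega$ and the constants $c_\pi,c_G$ introduced below. They never depend on $n$ or $d$.

## 3. ESTIMATION FROM BALANCED MULTI-STEP BELLMAN EQUATIONS

### 3.1 Boxes and Basis Functions

Fix a nonempty set $K\subseteq[d]$, an order $k\in\{k_1,k_2\}$ and $n\ge3$ trajectories. Put
$$\ell=\log(n|K|),\qquad \lambda=(\ell/n)^{\nu/(2\nu+k)},\qquad L=\lceil\lambda^{-1/\nu}\rceil .$$
Partition $[0,1]$ into $L$ cells of equal length. A *box* is a set $B=\{x:x_j\in I_j\text{ for }j\in J\}$, where the $I_j$ are cells and the *index set* $J\subseteq K$ has between $1$ and $k$ elements. Its volume is $|B|=L^{-|J|}$. For a pair $\tau=(B,a)$, define
$$\bar f(\tau)=\frac1{|B|}\int_Bf(x,a)\,dx,\qquad \xi_{i,\tau}=\frac{\mathbb I(X_{i,0}\in B,\,A_{i,0}=a)}{|B|},\qquad \widehat{\mathbb E}_\tau[Y_i]=\frac1n\sum_{i=1}^n\xi_{i,\tau}Y_i .$$

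Let $\varphi_l(z)=\cos(l\varpi z)$, where $\varpi=3.14159\ldots$. The dictionary $\mathcal D(K)$ consists of the functions $\phi(x,a)=\mathbb I(a=a')\varphi_l(x_j)$ with $a'\in\{0,1\}$, $j\in K$ and $0\le l\le n$.

### 3.2 Balancing Weights

We choose weights $w_{i,t}\in[0,c_0^{-t-2}]$ successively for $t=0,\dots,T-1$. At time $0$ they minimize
$$\max_{\tau,\ \phi\in\mathcal D(K)}\Big|\widehat{\mathbb E}_\tau[w_{i,0}\,\phi(X_{i,0},A_{i,0})]-\bar\phi(\tau)\Big|, \tag{2}$$
and at time $t\ge1$ they minimize
$$\max_{\tau,\ \phi\in\mathcal D(K)}\Big|\widehat{\mathbb E}_\tau[w_{i,t}\,\phi(X_{i,t},A_{i,t})-w_{i,t-1}\,\phi(X_{i,t},\pi)]\Big|. \tag{3}$$
Each problem is a linear program, and we take the solution of least Euclidean norm. The weights at time $t$ depend only on the states and actions up to time $t$. Set
$$\widehat r_\tau=\widehat{\mathbb E}_\tau\Big[\sum_{t<T}\gamma^tw_{i,t}R_{i,t}\Big],\qquad \widehat P_\tau f=\widehat{\mathbb E}_\tau[w_{i,T-1}f(X_{i,T},\pi)].$$
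The $T$-step Bellman residual of $f$ on $\tau$ is
$$\Psi_\tau(f)=\bar f(\tau)-\widehat r_\tau-\theta\,\widehat P_\tau f .$$

### 3.3 Estimation in High Dimensions

We split the trajectories into two parts whose sizes differ by at most one. Within each step below, $n$ denotes the size of the part in use.

*Screening.* On the first part, compute the weights with $K=[d]$ and $k=k_1$. For $y\in[-1,1]^n$ and a box $B$, let
$$\Gamma(y,B)=\frac1n\sum_{i=1}^ny_i\Big\{\frac{\mathbb I(X_{i,0}\in B)}{|B|}-1\Big\}.$$
Greedily choose boxes with pairwise disjoint index sets and $|\Gamma(y,B)|>c_1\lambda$, where $c_1$ is the constant of Lemma 6. Stop when no further box qualifies or $n$ boxes have been chosen. Let $H(y)$ be the union of their index sets.

With $\bar w=Tc_0^{-T-1}$, define the responses
$$y_i^{a}=\frac{\mathbb I(A_{i,0}=a)}{\bar w}\sum_{t<T}\gamma^tw_{i,t}R_{i,t},\qquad y_i^{a,\phi}=\frac{\mathbb I(A_{i,0}=a)}{\bar w}\,w_{i,T-1}\phi(X_{i,T},\pi).$$
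Start from $K_0=\{1\}$. Obtain $K_{v+1}$ by adding to $K_v$ the sets $H(y^a)$ and $H(y^{a,\phi})$ for both actions and all $\phi\in\mathcal D(K_v)$. The screened set is $\widehat{\mathcal K}=K_{d_0}$.

*Fitting.* On the second part, recompute the weights with $K=\widehat{\mathcal K}$ and $k=k_2$. Let $\widehat Q$ minimize
$$\max_\tau|\Psi_\tau(f)|\quad\text{over }f\in\mathcal F(\widehat{\mathcal K}), \tag{4}$$
to within $1/n$, and put $\widehat V(x)=\widehat Q(x,\pi)$.

**Remark 1.** The fitted function is additive, but the test functions are interactions of order up to $k_2$. This is the main difference from the estimator of Zhao et al. (2026), whose test functions are univariate splines. Problem (4) involves a search over supports. We use it to establish the statistical rate and make no claim of practical efficiency.

## 4. FINITE-SAMPLE ERROR BOUNDS

### 4.1 Additional Technical Conditions

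**Definition 1 (Target policies).** A policy is *state-independent* if $\omega=0$. It is *switching* if there are cubes $O_0,O_1\subseteq[0,1]^d$ of side $c_\pi>0$ such that $\pi(a\mid x)=1$ for $x\in O_a$.

A switching policy has $\omega=1$. Deterministic threshold rules that use both actions on open sets are examples. Note that $\kappa_0=\theta$ and $\kappa_1=2\theta/(1+\theta)$.

### 4.2 Minimax Lower Bound for the Value Function

**Theorem 1.** *Let $\log d\le n$, and let $\pi$ be state-independent or switching. Then*
$$\mathcal R\gtrsim n^{-\nu/(2\nu+k_2)}+\Big(\frac{\log d}{n}\Big)^{\nu/(2\nu+k_1)}. \tag{5}$$
*If moreover $s\kappa_\omega$ is not an integer, then for every distribution $\mathbb G$ with density at most $c_G$,*
$$\inf_{\widehat v}\sup\ \mathbb E\Big|\widehat v-\int V^\pi d\mathbb G\Big|\gtrsim n^{-\nu/(2\nu+k_2)}. \tag{6}$$
*For an arbitrary target policy, both statements hold with $\kappa_\omega$ replaced by $\theta$, here and in (1). All the bounds remain valid if $\mu_0$ is uniform, $b$ is any given behavior policy, and the transition kernel is revealed to the estimator.*

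The exponent has a simple explanation. A perturbation $\Delta$ of the Q-function leaves the mean reward unchanged wherever $\Delta=\gamma\mathcal P^\pi\Delta$. A kernel can maintain this identity for $T$ steps from states with $|\Delta|\le\theta\|\Delta\|_\infty$, by moving toward the extremes of $\Delta$. Suppose $\Delta$ is the average of $s$ univariate bumps of width $h$ and height $h^\nu$. A trajectory is then informative only if more than $s\theta$ coordinates of its initial state lie in their bumps. This has probability of order $h^k$, where $k=\lfloor s\theta\rfloor+1$, and the perturbation is undetectable when $nh^{2\nu+k}$ is small. A switching policy lets the bumps for the two actions start from opposite baselines, which raises $\theta$ to $\kappa_1$.

The same construction restricts the growth of the sparsity.

**Proposition 1.** *There are constants $c,C>0$, depending only on $\nu,c_H,\gamma,T$, such that for every target policy, $\mathcal R\ge1/16$ whenever $d_0\ge C$ and $n\le d_0^{\,cd_0}$.*

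For fixed $T$, uniform consistency therefore requires $d_0\lesssim\log n/\log\log n$. Under their eigenvalue condition, Zhao et al. (2026) allow $d_0$ to grow polynomially.

**Remark 2 (Properties of the examples).** In the examples for the first term of (5), the initial state is uniform and the behavior policy may be uniform. The chain is exponentially $\beta$-mixing and has an invariant density bounded below, with constants depending only on $T$. Two conditions of Zhao et al. (2026) are absent: the restricted eigenvalue condition, and an upper bound on the invariant density that is uniform in $n$. For $\nu=3$, their uniform error bound has exponent $3/10$. Theorem 1 shows that no estimator retains this exponent under Assumptions 1 and 2 once $k_2\ge5$. It does not contradict their theorem.

### 4.3 Finite-sample Error Bound of the Estimator

**Theorem 2.** *Let $\pi$ be any target policy and $n\ge6$. Under Assumptions 1 and 2, with probability at least $1-5/n$,*
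$$\|\widehat V-V^\pi\|_\infty\le\|\widehat Q-Q^\pi\|_\infty\lesssim\Big(\frac{\log n}{n}\Big)^{\nu/(2\nu+k_2)}+\Big(\frac{\log d}{n}\Big)^{\nu/(2\nu+k_1)}.$$
*The same bound holds in expectation.*

For state-independent and switching policies, Theorems 1 and 2 determine $\mathcal R$ up to the factor $(\log n)^{\nu/(2\nu+k_2)}$, for all $d\le e^n$. They determine it up to a constant when the second term of the upper bound dominates. When $d$ is polynomial in $n$ and $s\kappa_\omega$ is not an integer, (6) shows that the scalar policy value has the same exponent as the whole value function.

**Remark 3 (Trajectory length).** The risk is not governed by $nT$ alone. For $d\ge2d_0$, the univariate exponent is attained if and only if $2d_0\gamma^T<1$ for a state-independent policy, and if and only if $(4d_0-1)\gamma^T<1$ for a switching policy. In that range Theorem 2 gives the exponent $3/7$ at $\nu=3$, with no condition on the transitions.

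**Remark 4 (Irrelevant variables).** Consider a state-independent policy with $\theta\ge1-1/(2d_0)$. If $d=d_0$, then $k_2=d_0$, which is the dimension of an unstructured regression on the active variables. If $d=2d_0$, then $k_2=2d_0$. The reason is that the difference of two candidate Q-functions can involve $2d_0$ variables.

**Remark 5 (Limitations).** We do not know whether the remaining power of $\log n$ is necessary when $k_2\ge2$. For policies outside Definition 1, our bounds only place the first effective dimension between $\lfloor s\theta\rfloor+1$ and $\lfloor s\kappa_\omega\rfloor+1$. The constants depend on $T$, so the results do not cover $T\to\infty$.

### 4.4 Feature Screening

The next theorem concerns the screening step applied to $n\ge3$ trajectories.

**Theorem 3.** *(i) We always have $|\widehat{\mathcal K}|\lesssim n^{2d_0}$. Under Assumptions 1 and 2, with probability at least $1-1/n$,*
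$$\max_a\sum_{j\notin\widehat{\mathcal K}}\|q_{j,a}\|_\infty\lesssim\Big\{\frac{\log(nd)}n\Big\}^{\nu/(2\nu+k_1)}.$$

*(ii) There are constants $c,C>0$ with the following property. Let $C\le d\le e^n$, let $\pi$ be arbitrary, and consider any procedure that selects at most $\sqrt d$ features. There is a model satisfying Assumptions 1 and 2 with $d_0$ active features, each having*
$$\max_a\|q_{j,a}\|_\infty\ge c(\log d/n)^{\nu/(2\nu+k_1)},$$
*in which the procedure misses all of them with probability at least $1/2$.*

The two parts match up to a constant when $n^{5d_0}\le d\le e^n$ and $n$ is large. Exact selection can be polynomially harder. For $d\ge2d_0$ and the policies of Definition 1, the proof of Theorem 1 gives two models with disjoint supports and components of size $n^{-\nu/(2\nu+k_2)}$, whose data laws are within total variation distance $1/2$.

## 5. NUMERICAL EXAMPLES

We evaluate (1) at $d_0=4$ and $\gamma=0.98$, the values in the CartPole experiment of Zhao et al. (2026), with $d\ge8$ and $\nu=3$. The entries describe the worst case over our model class. They are not simulation results for that environment.

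| $T$ | $\gamma^T$ | $k_1$ | $k_2$, state-independent | $\nu/(2\nu+k_2)$ | $k_2$, switching | $\nu/(2\nu+k_2)$ |
|---|---|---|---|---|---|---|
| 1 | 0.9800 | 4 | 8 | 3/14 | 8 | 3/14 |
| 20 | 0.6676 | 3 | 6 | 1/4 | 7 | 3/13 |
| 50 | 0.3642 | 2 | 3 | 1/3 | 5 | 3/11 |
| 70 | 0.2431 | 1 | 2 | 3/8 | 4 | 3/10 |
| 103 | 0.1248 | 1 | 1 | 3/7 | 2 | 3/8 |
| 135 | 0.0654 | 1 | 1 | 3/7 | 1 | 3/7 |

The univariate exponent is first reached at $T=103$ for a state-independent policy and at $T=135$ for a switching policy.

## Appendix A. Construction of the Hard Instances

Fix $1\le p\le d$ and $\omega_0\in\{0,1\}$. The choice $\omega_0=1$ is allowed only for a switching policy. When $\omega_0=0$ the policy is arbitrary, and we set $O_0=O_1=[0,1]^d$ and $c_\pi=1$. Let
$$k=\lfloor p\kappa_{\omega_0}\rfloor+1\le p,\qquad u=\frac{k-1}p,\qquad \delta=\kappa_{\omega_0}-u\in[0,1).$$

Given a transition kernel and a function $f$ with $\|f\|_\infty\le1/4$, let $\mathbb P_f$ be the law of the data in the following model. The initial state is uniform and the actions follow $b$. The rewards take the values $\pm1$, have conditional mean $r_f=f-\gamma\mathcal P^\pi f$, and are conditionally independent of the next state. Then $|r_f|\le1/2$, and the Q-function of this model is $f$.

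**Lemma 1.** *There is a constant $c_2>0$, depending only on $\nu$ and $c_H$, with the following property. Let $0<h\le c_\pi/(2T+1)$ and $0<\epsilon\le\min(1/4,c_2ph^\nu)$, and let $\mathbb G$ have density at most $c_G$. There are a transition kernel and functions $g_j(z,a)$ with values in $[-1,1]$ such that, with $\Delta(x,a)=p^{-1}\sum_{j\le p}g_j(x_j,a)$:*

*(a) Each $\epsilon g_j(\cdot,a)/p$ belongs to $\mathcal H$ after centering. Each $g_j(\cdot,a)$ has oscillation at least $1-\theta$, and $\Delta(\cdot,\pi)$ takes both values $\pm1$.*

*(b) If $f-f'=\epsilon\Delta$ and $\|f\|_\infty,\|f'\|_\infty\le1/4$, then*
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f'})\le 6nT\epsilon^2\binom pk(2Th)^k .$$

*(c) $|\int\Delta(x,\pi)\,d\mathbb G|\ge\theta\delta-4c_GpTh$.*

*(d) From any state and under any policy, the state $T+1$ steps later has density at least $2^{-T-1}$.*

*If $\omega_0=0$, neither $\Delta$ nor the kernel depends on the action.*

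**Proof.** *The perturbation.* Each side of $O_0$ and of $O_1$ contains at least $2T$ cells of the grid $h\mathbb Z$. For each $j\le p$ we can therefore choose $2T$ disjoint open intervals $I_{j,t,a}$ of length $h$, indexed by $1\le t\le T$ and $a\in\{0,1\}$, with $I_{j,t,a}$ inside the $j$th side of $O_a$. Call the coordinate $x_j$ *marked* if it lies in one of these intervals.

Fix a $C^\infty$ function $\psi$ with values in $[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$. Let $\psi_{j,t,a}$ be its rescaling to $I_{j,t,a}$. Put $\sigma_0=1$ and $\sigma_1=-1$. For a sign $\iota$ chosen below, define
$$\alpha_a=\theta\{\delta\iota-(1-\delta)\omega_0\sigma_a\},\qquad g_j(z,a)=\alpha_a+\sum_{t=1}^T\sum_{a'}(\sigma_{a'}\gamma^{T-t}-\alpha_a)\,\psi_{j,t,a'}(z).$$
The inner sum is over both actions if $\omega_0=0$, and over $a'=a$ alone if $\omega_0=1$.

We have $|\alpha_a|\le\theta$ and $|g_j|\le1$. The bumps have disjoint supports and coefficients bounded by $2$. Hence the Lipschitz constant of $g_j$ and the Hölder constant of $g_j^{(m)}$ are at most $C_\nu h^{-\nu}$. Taking $c_2=c_H/C_\nu$ gives the first claim of (a). The second holds because $g_j(\cdot,a)$ takes the values $\alpha_a$ and $\sigma_a$.

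*The levels.* Let $C_{t,a}$ be the set of $x\in O_a$ such that $x_j$ lies in the middle third of $I_{j,t,a}$ for all $j\le p$. Then
$$\Delta(x,\pi)=\sigma_a\gamma^{T-t}\quad\text{for }x\in C_{t,a}. \tag{7}$$
When $\omega_0=1$, this uses $\pi(a\mid x)=1$ on $O_a$. Taking $t=T$ completes (a).

Let $E_t=C_{t,0}\cup C_{t,1}$ for $t\ge1$, and let $E_0$ be the set of states with at most $k-1$ marked coordinates. Since $k\le p$, the sets $E_0,\dots,E_T$ are disjoint. We claim that
$$|\Delta(x,a)|\le\gamma^{T-t}\quad\text{for }x\in E_t,\ a\in\{0,1\},\ 0\le t\le T. \tag{8}$$
For $t\ge1$, the value of $\Delta(x,a)$ is $\pm\gamma^{T-t}$ or $\alpha_a$, so (8) holds. Now let $x\in E_0$, so that the marked fraction is at most $u$. If $\omega_0=0$, then
$$|\Delta(x,a)|\le u+\delta\theta\le u+\delta=\theta.$$
If $\omega_0=1$, then $-\theta\le\sigma_a\alpha_a\le-\theta+2\delta\theta$ and $\sigma_a\alpha_a\le\sigma_ag_j(\cdot,a)\le1$. It follows that
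$$-\theta\le\sigma_a\Delta(x,a)\le-\theta+u(1+\theta)+2\delta\theta\le-\theta+(u+\delta)(1+\theta)=\theta .$$

*The kernel.* Suppose $x\in E_t$ with $t<T$ and action $a$ is taken. Draw $a'\in\{0,1\}$ with probability
$$\tfrac12\{1+\sigma_{a'}\Delta(x,a)/\gamma^{T-t}\},$$
and draw the next state uniformly from $C_{t+1,a'}$. These are probabilities by (8). From any other state, draw the next state from the equal mixture of the uniform laws on $[0,1]^d$ and on $C_{T,0}$. By (7),
$$\gamma\mathcal P^\pi\Delta=\Delta\quad\text{on }(E_0\cup\dots\cup E_{T-1})\times\{0,1\}. \tag{9}$$

*Proof of (b).* The states and actions have the same law in both models. A trajectory starting in $E_0$ is in $E_t$ at time $t$. By (9), all $T$ of its rewards have the same conditional law in both models. The probability of starting outside $E_0$ is at most $\binom pk(2Th)^k$. On that event $|r_f-r_{f'}|\le2\epsilon$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, each reward then contributes at most $(r_f-r_{f'})^2/(1-r_{f'}^2)\le6\epsilon^2$.

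*Proof of (c).* Choose $\iota$ so that $|\int\sum_a\pi(a\mid x)\alpha_a\,d\mathbb G|\ge\theta\delta$. The integrand equals $\Delta(x,\pi)$ unless some coordinate is marked. That event has $\mathbb G$-probability at most $2c_GpTh$, and on it the two functions differ by at most $2$.

*Proof of (d).* The chain is outside $E_0\cup\dots\cup E_{T-1}$ at some time $t_0\le T$ determined by its initial state. With probability at least $2^{-T-1}$, it then uses the $C_{T,0}$ component of the mixture $T-t_0$ times and the uniform component once. ∎

Part (d) is Doeblin's condition. It implies the mixing property and the lower bound on the invariant density stated in Remark 2.

## Appendix B. Properties of the Basis Functions and Box Averages

**Lemma 2.** *Every $q\in\mathcal H$ is within $c_Hn^{-1/2}$, in the uniform norm, of a sum $\sum_{l=1}^n\beta_l\varphi_l$ with $\sum_l|\beta_l|\le c_H$. Consequently, every $f\in\mathcal F(K)$ is within $Cn^{-1/2}$ of a linear combination of $\mathcal D(K)$ whose coefficients have $\ell_1$ norm at most $C$.*

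**Proof.** Integration by parts gives
$$\beta_l:=2\int_0^1 q\varphi_l=-\frac2{l\varpi}\int_0^1q'(z)\sin(l\varpi z)\,dz.$$
By Bessel's inequality, $\sum_ll^2\beta_l^2\le2c_H^2/\varpi^2$. The Cauchy–Schwarz inequality yields $\sum_l|\beta_l|\le c_H$ and $\sum_{l>n}|\beta_l|\le c_Hn^{-1/2}$. In particular, the cosine series converges uniformly to $q$. ∎

The next two lemmas concern functions of the form
$$D(x,a)=\alpha_a+\sum_{j\in S}D_{j,a}(x_j),\qquad S\subseteq K,\quad 1\le|S|\le s,\quad D_{j,a}/2\in\mathcal H. \tag{10}$$
Let $B_J(x)$ be the box with index set $J$ that contains $x$.

**Lemma 3.** *Let $k'=\min(k,|S|)$ and $u=k'/|S|$. Let $\operatorname{avg}_J$ denote the average over the subsets $J\subseteq S$ of size $k'$. For every $\zeta>0$ there is a constant $C_\zeta$ such that, for all $x$ and $a$,*
$$\big|\operatorname{avg}_J\bar D(B_J(x),a)-(1-u)\alpha_a-uD(x,a)\big|\le\zeta\max_{j,a}\|D_{j,a}\|_\infty+C_\zeta L^{-\nu}.$$

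**Proof.** The components are centered. Hence $\bar D(B_J(x),a)$ equals $\alpha_a$ plus the sum, over $j\in J$, of the mean of $D_{j,a}$ on the cell containing $x_j$. Each $j\in S$ belongs to a fraction $u$ of the sets $J$. The left side is therefore at most $k$ times the largest oscillation of a component $q=D_{j,a}$ on a cell.

If $\nu=1$, this oscillation is at most $2c_H/L$. Let $\nu>1$ and $1\le N\le L$. On a subinterval of $[0,1]$ of length $N/L$ containing $z$, the degree-$m$ Taylor polynomial of $q$ at $z$ is bounded by $\|q\|_\infty+2c_H(N/L)^\nu$. Markov's inequality for polynomials gives
$$|q'(z)|\le\frac{2m^2L}{N}\big\{\|q\|_\infty+2c_H(N/L)^\nu\big\}.$$
Divide by $L$ and take $N=\max(1,2km^2/\zeta)$. If this $N$ exceeds $L$, the oscillation is at most $2c_H\le2c_HN^\nu L^{-\nu}$, which also suffices. ∎

The following lemma shows that boxes of order $k_2$ detect every perturbation, whatever the dynamics.

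**Lemma 4.** *Let $k=k_2$ and $\eta\ge0$, and let $D$ be as in (10). Let $v_-$ and $v_+$ be the infimum and supremum of $D(\cdot,\pi)$. If*
$$\theta v_--\eta\le\bar D(\tau)\le\theta v_++\eta\quad\text{for every }\tau,$$
*then $\|D\|_\infty\lesssim\eta+L^{-\nu}$.*

**Proof.** Since the components are centered, $\|D_{j,a}\|_\infty\le2\|D\|_\infty$. Define
$$\eta'=\eta+2\zeta\|D\|_\infty+C_\zeta L^{-\nu},\qquad I=[\theta v_--\eta',\ \theta v_++\eta'],\qquad W=v_+-v_-.$$
The interval $I$ has length $\theta W+2\eta'$. Averaging the hypothesis over the $L$ boxes with a fixed one-element index set gives $\alpha_a\in I$. Lemma 3 gives
$$(1-u)\alpha_a+uD(x,a)\in I\quad\text{for all }x,a, \tag{11}$$
where $u\ge k_2/s>\kappa_\omega$.

Average (11) over $a$ with weights $\pi(a\mid x)$, and compare two states. The function $\sum_a\pi(a\mid x)\alpha_a$ has oscillation $\omega|\alpha_1-\alpha_0|\le\omega(\theta W+2\eta')$. Therefore
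$$uW\le\{1+(1-u)\omega\}(\theta W+2\eta').$$
Since $u-\theta-(1-u)\omega\theta=(1+\omega\theta)(u-\kappa_\omega)$, we obtain
$$W\le\frac{4\eta'}{k_2/s-\kappa_\omega}.$$

Thus $I$ has length at most $C\eta'$. It contains $\theta v_+$, $\alpha_a$ and the left side of (11). As $u\ge1/s$, it follows that $|D(x,a)-\theta v_+|\lesssim\eta'$ for all $x,a$. Averaging over $a$ and taking the supremum over $x$ gives $(1-\theta)|v_+|\lesssim\eta'$. Hence $\|D\|_\infty\le C'\eta'$, where $C'$ does not depend on $\zeta$. Take $\zeta=1/(4C')$. ∎

## Appendix C. Additional Technical Details

In this appendix $K$ is nonrandom, $n\ge3$ and $\lambda\le1$. The definitions in Section 3.1 give
$$L^{-\nu}\le\lambda,\qquad n^{-1/2}\le\lambda,\qquad L^k\ell/n\le2^k\lambda^2. \tag{12}$$
Also $L\le2n$, so the number of boxes is at most $(1+|K|L)^k\le e^{2k\ell}$.

**Lemma 5.** *Under Assumptions 1 and 2, with probability at least $1-1/n$, for all $\tau$,*
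$$|\Psi_\tau(Q^\pi)|\lesssim\lambda+\rho_K,\qquad|\widehat P_\tau1-1|\lesssim\lambda .$$

**Proof.** There are at most $e^{C\ell}$ triples $(\tau,\phi,t)$. We apply each concentration inequality below with failure probability $e^{-C'\ell}$, where $C'$ is large enough for the union bound.

We have $0\le\xi_{i,\tau}\le L^k$, $\mathbb E\xi_{i,\tau}\le1/c_0$ and $\mathbb E\xi_{i,\tau}^2\le L^k/c_0$. Bernstein's inequality and (12) give
$$\frac1n\sum_i\xi_{i,\tau}\lesssim1,\qquad\text{and hence}\qquad\frac1n\Big(\ell\sum_i\xi_{i,\tau}^2\Big)^{1/2}\lesssim\lambda. \tag{13}$$

The weights $w_i^*=1/\{\mu_0(X_{i,0})b(A_{i,0}\mid X_{i,0})\}$ are feasible for (2). The variables $\xi_{i,\tau}w_i^*\phi(X_{i,0},A_{i,0})$ are independent with mean $\bar\phi(\tau)$. Their absolute values and variances are at most $CL^k$. By Bernstein's inequality, the minimum in (2) is $\lesssim\lambda$.

For $t\ge1$, the weights $w_i^*=w_{i,t-1}\pi(A_{i,t}\mid X_{i,t})/b(A_{i,t}\mid X_{i,t})$ are feasible for (3). Condition on all trajectories up to and including their states at time $t$. This fixes $\xi_{i,\tau}$ and $w_{i,t-1}$. The variables
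$$w_i^*\phi(X_{i,t},A_{i,t})-w_{i,t-1}\phi(X_{i,t},\pi)$$
are then independent, bounded and centered. By Hoeffding's inequality and (13), the minimum in (3) is $\lesssim\lambda$.

The constant $1$ is a sum of two elements of $\mathcal D(K)$. Adding the bounds on (2) and (3) for this function proves the second assertion.

For the first, write
$$\begin{aligned}F_t&=\widehat{\mathbb E}_\tau[w_{i,t}Q^\pi(X_{i,t},A_{i,t})],\\ G_t&=\widehat{\mathbb E}_\tau[w_{i,t}V^\pi(X_{i,t+1})],\\ Z_t&=F_t-\widehat{\mathbb E}_\tau[w_{i,t}R_{i,t}]-\gamma G_t.\end{aligned}$$
Condition on all trajectories up to and including their actions at time $t$. This fixes $\xi_{i,\tau}$ and $w_{i,t}$. The variables $Q^\pi(X_{i,t},A_{i,t})-R_{i,t}-\gamma V^\pi(X_{i,t+1})$ are then independent and bounded, and they are centered by the Bellman equation. Hoeffding's inequality and (13) give $|Z_t|\lesssim\lambda$.

By Lemma 2, $Q^\pi$ is within $\rho_K+Cn^{-1/2}$ of a combination of $\mathcal D(K)$ with bounded $\ell_1$ norm. The bounds on (2) and (3), together with (13), therefore give
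$$|\overline{Q^\pi}(\tau)-F_0|\lesssim\lambda+\rho_K,\qquad |G_{t-1}-F_t|\lesssim\lambda+\rho_K.$$
The result follows from the identity
$$\Psi_\tau(Q^\pi)=\{\overline{Q^\pi}(\tau)-F_0\}+\sum_{t=0}^{T-1}\gamma^tZ_t+\sum_{t=1}^{T-1}\gamma^t(G_{t-1}-F_t).\qquad∎$$

**Lemma 6.** *There is a constant $c_1$ such that, under Assumption 2, the following holds with probability at least $1-n^{-2}$. For no $y\in[-1,1]^n$ are there $n$ boxes with pairwise disjoint index sets that all satisfy $|\Gamma(y,B)|>c_1\lambda$.*

**Proof.** If such $y$ and $B_1,\dots,B_n$ exist, then for suitable signs $e_l$,
$$\sum_{l=1}^n\sum_{i=1}^ne_ly_i\Big\{\frac{\mathbb I(X_{i,0}\in B_l)}{|B_l|}-1\Big\}>c_1n^2\lambda. \tag{14}$$
The left side is linear in $y$, so we may assume $y\in\{-1,1\}^n$.

Fix $y$, the signs and the boxes, and suppose first that $\mu_0$ is uniform. Because the index sets are disjoint, the $n^2$ summands are independent. They are centered, and their absolute values and variances are at most $L^k$. For $c_1\ge3$, Bernstein's inequality and (12) bound the probability of (14) by
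$$\exp\Big\{-\frac{c_1^2n^2\lambda^2}{2L^k(1+c_1\lambda/3)}\Big\}\le\exp(-2^{-k-1}c_1n\ell).$$
For general $\mu_0$, the joint density of the initial states is at most $c_0^{-n}$, so the bound grows by at most this factor. There are at most $4^ne^{2kn\ell}$ choices of $y$, signs and boxes. A large $c_1$ completes the proof. ∎

Enlarging the constant $C'$ in the proof of Lemma 5 also reduces its failure probability to $n^{-2}$. The conclusions of Lemmas 5 and 6 therefore hold together with probability at least $1-1/n$.

## Appendix D. Proofs of Results in Section 4

We use two standard inequalities. First, suppose two models have Kullback–Leibler divergence at most $1/2$ and their parameters are at distance $\Lambda$. Then every estimator has expected error at least $\Lambda/4$ in one of them, by Pinsker's inequality and Le Cam's two-point argument.

Second, for laws $\mathbb P_0,\dots,\mathbb P_M$ and events $\Omega_1,\dots,\Omega_M$, let $\bar p=M^{-1}\sum_l\mathbb P_l(\Omega_l)$ and suppose $M^{-1}\sum_l\mathbb P_0(\Omega_l)\le\bar q<1$. Fano's inequality (Gerchinovitz et al., 2020) states that
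$$\bar p\,\log(1/\bar q)\le\log2+\max_l\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P_0). \tag{15}$$

### D.1 Proof of Theorem 1

*The first term.* Apply Lemma 1 with $p=s$. Take $\omega_0=\omega$ for the policies of Definition 1, so that $k=k_2$. For the statement about arbitrary policies, take $\omega_0=0$. Set $h=cn^{-1/(2\nu+k)}$ and $\epsilon=c_2h^\nu$, and define
$$f_1(x,a)=\frac\epsilon s\sum_{j\le d_0}g_j(x_j,a),\qquad f_0(x,a)=-\frac\epsilon s\sum_{d_0<j\le s}g_j(x_j,a).$$
For a small constant $c$, the conditions of the lemma hold. By part (a), both functions lie in $\mathcal F([d])$. Since $f_1-f_0=\epsilon\Delta$, part (b) gives $\mathrm{KL}(\mathbb P_{f_1}\|\mathbb P_{f_0})\le1/2$ once $c$ is small enough. The two value functions are at uniform distance $\epsilon$. Hence $\mathcal R\ge\epsilon/4\gtrsim n^{-\nu/(2\nu+k)}$.

If $s\kappa_{\omega_0}$ is not an integer, then $\delta>0$. By part (c), after decreasing $c$, the two integrated values differ by at least $\epsilon\theta\delta/2$. This proves (6).

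*The second term.* If $d$ is bounded by a constant, the second term is dominated by the first, since $k_1\le\lfloor s\theta\rfloor+1$. We may therefore assume that $d$ is large.

Choose $M=\lfloor d/d_0\rfloor$ disjoint blocks $S_1,\dots,S_M$ of $d_0$ coordinates. Apply Lemma 1 on $[0,1]^{d_0}$ with $p=d_0$ and $\omega_0=0$, so that $k=k_1$. Take
$$h=c(\log d/n)^{1/(2\nu+k_1)},\qquad\epsilon=c_2h^\nu.$$
Let the blocks evolve independently under the resulting kernel, which ignores the action. Redraw the remaining coordinates uniformly at each step.

Put $f_0=0$ and $f_l(x,a)=\epsilon\Delta(x_{S_l})$. The reward $r_{f_l}$ depends only on block $l$, so the proof of Lemma 1(b) applies unchanged. For small $c$, it gives $\mathrm{KL}(\mathbb P_{f_l}\|\mathbb P_{f_0})\le(\log d)/20$.

Distinct functions among $f_1,\dots,f_M$ are at uniform distance $2\epsilon$. The events $\Omega_l=\{\|\widehat V-f_l(\cdot,\pi)\|_\infty<\epsilon\}$ are thus disjoint, and we may take $\bar q=d^{-1/4}$ in (15). For large $d$,
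$$\bar p\le\frac{\log2+(\log d)/20}{(\log d)/4}\le\frac12. \tag{16}$$
Hence $\mathcal R\ge\epsilon/2$.

Within each construction, all models share the uniform initial law, the behavior policy and the transition kernel. This proves the last assertion. ∎

### D.2 Proof of Proposition 1

Apply Lemma 1 with $p=d_0$, $\omega_0=0$, $\epsilon=1/4$ and $h=(4c_2d_0)^{-1/\nu}$. These choices are admissible for large $d_0$. Since $k>\theta d_0$, we have $\binom{d_0}k\le(e/\theta)^k$. For large $d_0$, part (b) gives
$$\mathrm{KL}(\mathbb P_{\epsilon\Delta}\|\mathbb P_0)\le nT(2eTh/\theta)^k\le nT\,d_0^{-\theta d_0/(2\nu)}.$$
This is at most $1/2$ when $n\le d_0^{\theta d_0/(4\nu)}$ and $d_0$ is large. The two-point inequality yields $\mathcal R\ge1/16$. ∎

### D.3 Proof of Theorem 3

*Part (i).* Each round uses at most $2+4(n+1)|K_v|$ responses, and each response adds at most $k_1n$ features. Thus $|K_{v+1}|\lesssim n^2|K_v|$, which gives the size bound.

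The error bound is trivial if $\lambda>1$. Otherwise, work on the event on which Lemmas 5 and 6 hold with $K=[d]$ and $k=k_1$. Here $\rho_K=0$. Lemma 6 is uniform in $y$, so it applies to the data-dependent responses. It shows that each greedy search ends because no further box qualifies. Hence
$$|\Gamma(y,B)|\le c_1\lambda\quad\text{whenever the index set of }B\text{ is disjoint from }H(y). \tag{17}$$

Let $S$ be the support of $Q^\pi$. If $S\subseteq K_{d_0}$, there is nothing to prove. Otherwise, since $|S|\le d_0$, there is a round $v<d_0$ with
$$U:=S\setminus K_v=S\setminus K_{v+1}\ne\emptyset.$$
Let $D(x,a)=\sum_{j\in U}q_{j,a}(x_j)$, and let $W$ be the larger of the oscillations of $D(\cdot,0)$ and $D(\cdot,1)$. The oscillation of an additive function is the sum of the oscillations of its components. As these are centered,
$$\max_a\sum_{j\in U}\|q_{j,a}\|_\infty\le W.$$
It suffices to prove $W\lesssim\lambda$.

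Write $Q^\pi=F+G$, where
$$G(x,a)=D(x,a)-\min_{x'}D(x',a)\in[0,W].$$
The function $F$ equals $Q_{K_v}$ plus a bounded function of the action alone. By Lemma 2, it is within $Cn^{-1/2}$ of a combination of $\mathcal D(K_v)$ with bounded $\ell_1$ norm.

Let $\tau=(B,a)$ and $\tau'=(B',a)$, where both boxes have index sets in $U$. These index sets are disjoint from $K_{v+1}$. We have
$$\widehat r_\tau-\widehat r_{\tau'}=\bar w\{\Gamma(y^a,B)-\Gamma(y^a,B')\},$$
and the same identity expresses $\widehat P_\tau\phi-\widehat P_{\tau'}\phi$ in terms of $y^{a,\phi}$. By (17),
$$|\widehat r_\tau-\widehat r_{\tau'}|+|\widehat P_\tau F-\widehat P_{\tau'}F|\lesssim\lambda .$$
The weights are nonnegative and $W$ is bounded, so
$$\widehat P_\tau G-\widehat P_{\tau'}G\le W\widehat P_\tau1\le W+C\lambda.$$
The function $Q_{K_v}(\cdot,a)$ has the same average over $B$ and $B'$. Lemma 5 now gives
$$\bar D(\tau)-\bar D(\tau')=\overline{Q^\pi}(\tau)-\overline{Q^\pi}(\tau')\le\theta W+C\lambda. \tag{18}$$

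Choose $a,x,x'$ with $D(x,a)-D(x',a)=W$. Apply (18) to $B_J(x)$ and $B_J(x')$, and average over $J\subseteq U$ as in Lemma 3. Here $u\ge k_1/d_0$, so
$$(k_1/d_0)W\le\theta W+2\zeta W+C\lambda+2C_\zeta L^{-\nu}.$$
Since $k_1/d_0>\theta$, a small $\zeta$ and (12) give $W\lesssim\lambda$.

*Part (ii).* Use the block construction of Section D.1. By Lemma 1(a), each active component has uniform norm at least $(1-\theta)\epsilon/(2d_0)$, which is of the stated order. Let $\Omega_l$ be the event that the selected set meets $S_l$. At most $\sqrt d$ of these events occur simultaneously. For large $d$ we have $\sqrt d/M\le d^{-1/4}$, so (16) applies. Thus $\mathbb P_{f_l}(\Omega_l)\le1/2$ for some $l$. ∎

### D.4 Proof of Theorem 2

Condition on the first part of the sample, and put $K=\widehat{\mathcal K}$. Since $|K|\lesssim n^{2d_0}$, the tuning parameter of the fitting step satisfies $\lambda\lesssim(\log n/n)^{\nu/(2\nu+k_2)}$. All functions in $\mathcal F([d])$ are bounded by a constant, so we may assume $\lambda\le1$.

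Work on the event of Lemma 5 for the second part. On this event,
$$|\Psi_\tau(Q_K)-\Psi_\tau(Q^\pi)|\le\rho_K(1+\widehat P_\tau1)\lesssim\rho_K,$$
so $\max_\tau|\Psi_\tau(Q_K)|\lesssim\lambda+\rho_K$. Because $Q_K\in\mathcal F(K)$, the same bound holds for $\widehat Q$.

The difference $D=\widehat Q-Q_K$ has the form (10), after adding a zero component if necessary. It satisfies
$$|\bar D(\tau)-\theta\widehat P_\tau D|\lesssim\lambda+\rho_K\quad\text{for all }\tau.$$
Let $v_-$ and $v_+$ be as in Lemma 4. Since the weights are nonnegative,
$$v_-\widehat P_\tau1\le\widehat P_\tau D\le v_+\widehat P_\tau1 .$$
We also have $|v_\pm|\lesssim1$ and $|\widehat P_\tau1-1|\lesssim\lambda$. The hypothesis of Lemma 4 therefore holds with $\eta\lesssim\lambda+\rho_K$. That lemma and (12) give
$$\|\widehat Q-Q^\pi\|_\infty\le\|D\|_\infty+\rho_K\lesssim\lambda+\rho_K .$$

On the event of Theorem 3(i), and because $k_1\le k_2$,
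$$\rho_K\lesssim\Big\{\frac{\log(nd)}n\Big\}^{\nu/(2\nu+k_1)}\lesssim\Big(\frac{\log n}n\Big)^{\nu/(2\nu+k_2)}+\Big(\frac{\log d}n\Big)^{\nu/(2\nu+k_1)} .$$
The two events fail with total probability at most $1/\lfloor n/2\rfloor+1/\lceil n/2\rceil\le5/n$. The error is always bounded by a constant, so the bound also holds in expectation. ∎
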